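# Sample Size Thresholds for Constructing Large Sparse Systems of Structural Equations with Feedback and Confounding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many observations are needed to construct a large system of $p$ linear structural equations. Each equation has its own instrument, the instruments are independent standard normal, and the normal errors may be arbitrarily correlated. The system is well conditioned and has in- and out-degrees below $d$, but it may contain cycles and have a dense reduced form. We measure the sample size in units of the noise level and take $p$ to be at least a fixed power of $d$. About $d$ observations are then necessary and sufficient to estimate most equations, whereas about $d^{3/2}$ are necessary and sufficient to estimate every equation. Above the second threshold, an exponential-time method that alternates between the system and its transpose attains the rate of ordinary sparse regression. A convex two-stage method attains this rate from about $d^2$ observations. Under the partite planted clique conjecture, no polynomial-time method lowers the exponent $2$ at all noise levels. At a large constant noise level, the same barrier holds for low-degree polynomial tests.

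## 1. Introduction

Suppose that $n$ independent observations are taken on $p$ endogenous and $p$ exogenous variables, and collect them in $n\times p$ matrices $\mathbf Y$ and $\mathbf X$. The variables are linked by the structural equations
$$\mathbf Y=\mathbf Y\Gamma+\mathbf X\Psi+\boldsymbol\epsilon. \tag{1}$$
The matrix $\Gamma$ has zero diagonal, and its column $\gamma_k$ holds the regulatory effects on the $k$-th endogenous variable. The matrix $\Psi$ is diagonal, so that each equation has an instrument of its own. The rows of $\boldsymbol\epsilon$ have an unknown covariance matrix $\Sigma$, whose off-diagonal entries represent unmeasured common causes.

In genetical genomics, $\mathbf Y$ records gene expression, $\mathbf X$ records the genotypes of cis-acting loci, and $\Gamma$ is a gene regulatory network (Logsdon and Mezey, 2010; Cai et al., 2013). Chen et al. (2018) proposed a two-stage penalized least squares method for such systems and applied it to 722 yeast genes measured on 112 segregants. They stressed that a sparse network can have a dense reduced form, and therefore used ridge regression at the first stage. Their theory, however, requires $p=o(n)$. It leaves open the question raised by their application: how many observations does a large sparse system need?

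Several lines of work bear on this question. Lin et al. (2015), Zhu (2018) and Gold et al. (2020) treated one equation with many endogenous regressors under a sparse first stage. Gautier and Tsybakov (2018) and Belloni et al. (2017) avoided that assumption and bounded the error through sensitivity constants of the design. For the systems studied here, the direct bound on those constants gives an error of order $d\sqrt{\log p/n}$ (see Section 3). Hyttinen et al. (2012) characterized identifiability of confounded cyclic systems from experiments. Hütter and Rigollet (2020) obtained nearly minimax rates from experiments, assuming independent errors of equal variance, $\|\Gamma\|_{op}<1$, and a sample size polynomial in $p$. None of these results locates the smallest sample size at which (1) can be constructed.

We locate it for well-conditioned Gaussian systems with degrees below $d$, standard normal instruments and $\|\Sigma\|_{op}\le\sigma^2$. There are three answers.

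| Goal | Sufficient $n/\sigma^2$ | Insufficient $n/\sigma^2$ |
|---|---|---|
| Most equations | $Cd\log p$ | $d/2$ |
| Every equation | $C\{(d\log p)^{3/2}+d\log^2p\}$ | $d^{3/2}$ |
| Every equation, in polynomial time | $Cd^2\log p$ | $d^{2-\delta}$ (conditional) |

The lower bounds hold for large $d$ and for $p$ at least a power of $d$. They require $\sigma$ and the permitted condition number to exceed absolute constants, and the last two use correlated errors. The conditional entry rests on the partite planted clique conjecture when $\sigma$ grows polynomially. For constant $\sigma$ we prove it for low-degree polynomial tests.

The second row is the main result. Within a logarithmic window around $n=\sigma^2d^{3/2}$, the attainable worst-equation error falls from a constant to about $d^{-1/4}$. Above the window, confounding and a dense reduced form cost nothing in the rate. The third row resembles the computational gap in sparse principal component analysis (Berthet and Rigollet, 2013), but its cause is different. Feedback can cancel direct effects of size $d^{-1/2}$ and leave total effects of size $d^{-1}$.

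Section 2 specifies the model. Section 3 explains how the rows of the system supply instruments for its columns, and Section 4 builds the estimators on this observation. Section 5 states the theorems, and Section 6 discusses their scope. All proofs are in the appendices.

## 2. The Identifiable Model with Confounded Errors

Fix $\kappa\ge1$, and let $\sigma\ge1$ and $2\le d\le p$. Write $x$, $y$ and $\epsilon$ for generic rows of $\mathbf X$, $\mathbf Y$ and $\boldsymbol\epsilon$, viewed as column vectors.

**Assumption A.** $\Psi=\mathrm{diag}(\psi_1,\dots,\psi_p)$ with $\kappa^{-1}\le|\psi_k|\le\kappa$.

**Assumption B.** The vectors $x\sim N(0,I)$ and $\epsilon\sim N(0,\Sigma)$ are independent, and $\|\Sigma\|_{op}\le\sigma^2$.

**Assumption C.** Each row and each column of $I-\Gamma$ has at most $d$ nonzero entries, and the singular values of $I-\Gamma$ lie in $[\kappa^{-1},\kappa]$.

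Let $\mathcal M$ be the class of systems satisfying these assumptions. An estimator may use $d$, $\kappa$ and $\sigma$, while $\Gamma$, $\Psi$ and $\Sigma$ are unknown. We call a system *stable* if $\Gamma$ has spectral radius below one. The upper bounds do not require stability, and the lower bounds use only stable systems.

A vector is $d$-sparse if it has at most $d$ nonzero entries. The letters $C$ and $c$ denote positive constants that depend at most on $\kappa$ and may change between occurrences. Terms $o(1)$ refer to $d\to\infty$. We put $\lambda(n)=\sigma\sqrt{\log p/n}$.

## 3. The Instrumental Variables View of the System and Its Transpose

Let $B=(I-\Gamma)\Psi^{-1}$, with columns $b_k$. The reduced form is $\mathbf Y=\mathbf X\pi+\boldsymbol\xi$, where
$$\pi=E[xy^T]=B^{-1},\qquad \|B\|_{op}\le\kappa^2,\qquad\|\pi\|_{op}\le\kappa^2. \tag{2}$$
Moreover, $\mathrm{Cov}(x)\preceq s_x^2I$ and $\mathrm{Cov}(y)\preceq s_y^2I$ with $s_x=1$ and $s_y=2\kappa^2\sigma$. For a sample of size $n$ we write $\hat\pi=\mathbf X^T\mathbf Y/n$.

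It suffices to estimate $B$, because $\gamma_k=e_k-b_k/B_{kk}$. Given $\hat b_k$, set $\hat\gamma_k=e_k-\hat b_k/\hat B_{kk}$ if $|\hat B_{kk}|\ge1/(2\kappa)$, and $\hat\gamma_k=0$ otherwise. Since $|B_{kk}|\ge1/\kappa$, in both cases
$$\|\hat\gamma_k-\gamma_k\|_2\le C\|\hat b_k-b_k\|_2. \tag{3}$$

The $k$-th equation is identified by $\pi b_k=e_k$. To refute a candidate $b=b_k+v$, we need an instrument $\mathbf Xw$ for which $w^T(\pi b-e_k)=w^T\pi v$ is large. The choice $w=B^Tv$ works, since
$$(B^Tv)^T\pi v=\|v\|_2^2. \tag{4}$$
For a $2d$-sparse unit vector $v$ we have $\|B^Tv\|_1\le Cd$, so that $\|\pi v\|_\infty\ge c/d$. This is the sensitivity bound mentioned in Section 1.

Identity (4) also shows that the *rows* of $B$ provide the instruments for its *columns*. Exchanging $x$ with $y$, and $s_x$ with $s_y$, replaces $B$ by $B^T$ in (2). The columns therefore provide the instruments for the rows.

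This suggests the exponent $3/2$. If the rows are known with $L_1$ error $d\lambda$, then $B^Tv$ is known with $L_1$ error $d^{3/2}\lambda$. A first-stage fit can repair an $L_1$ error of order $1/\lambda$, which is enough when $d^{3/2}\lambda^2$ is small. The difficulty is that neither the rows nor the columns are known at the outset.

## 4. The Alternating Two-Stage Method

We break this circle by listing all ways of correcting the inaccurate rows of a current estimate. One member of the list yields strong instruments. No member wrongly rejects many true equations, because the data rarely mislead in many equations at once.

### 4.1 The Method

Two finite sets are fixed in advance. Let $\mathcal N$ consist of the $d$-sparse vectors with entries in $d^{-1}\mathbb Z\cap[-\kappa^2,\kappa^2]$. For each set of $\min(2d,p)$ coordinates, take a minimal $(8\kappa^4)^{-1}$-net of the unit vectors supported there, and let $\mathcal V$ be the union of these nets. Both sets have at most $p^{Cd}$ elements.

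A *round* receives a matrix $A_0$, an integer $0\le m\le p$ and a fraction $\alpha\in(0,1)$. It uses a base sample of size $n_0$ and a fresh sample of size $n_1$, with cross-covariances $\hat\pi_0$ and $\hat\pi_1$. Let $\mathcal L$ be the list of matrices obtained from $A_0$ by replacing at most $m$ rows with members of $\mathcal N$.

At the first stage, for each $A\in\mathcal L$ and $v\in\mathcal V$, we compute
$$\hat w(A,v)\in\arg\max\{w^T\hat\pi_0v:\ \|w\|_2\le\kappa^2,\ \|w-A^Tv\|_1\le R\}, \tag{5}$$
with $\hat w(A,v)=0$ if the constraints are infeasible.

At the second stage we invert tests, in the manner of Anderson and Rubin (1949). With $\mathbf X$ taken from the fresh sample, a vector $b$ *passes equation $k$ under $A$* if
$$|\hat w(A,v)^T(\hat\pi_1b-e_k)|\le t\quad\text{for all }v\in\mathcal V\text{ with }\|\mathbf X\hat w(A,v)\|_2\le2\kappa^2s_x\sqrt{n_1}. \tag{6}$$
The round returns any matrix with $d$-sparse columns such that, under each $A\in\mathcal L$, at most $\alpha m$ columns fail their own equations. It returns zero if there is no such matrix.

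The full method splits the data into three equal parts. The first is the base sample for all rounds. The second is divided equally into $L=2\lceil\log_2p\rceil$ fresh samples. Starting from $A_0=0$, round $j=1,\dots,L$ uses $m=\lfloor2^{1-j}p\rfloor$ and $\alpha=1/2$. After each round, the transposed output becomes the next $A_0$, and the roles of $x$ and $y$ are exchanged. A last round, with $m=0$, $\alpha=1/2$ and the third part as its fresh sample, returns $\hat B$.

### 4.2 Choice of the Tuning Parameters

We take $R=c_1/\lambda(n_0)$ and $t=C_1\sqrt{d/\alpha}\,\lambda(n_1)$, where $c_1$ is small and $C_1$ is large, depending only on $\kappa$.

### 4.3 A Convex Two-Stage Method

The method above takes exponential time. For a tractable alternative, compute $\hat\pi_0$ and $\hat\pi_1$ from the two halves of the data, and let $\mu=C_2\lambda(n)$ for a large constant $C_2$. The first stage finds a matrix $M$ such that
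$$\|M\|_{op}\le2\kappa^2,\qquad\max_j\|M^Te_j\|_1\le2\kappa^2\sqrt d,\qquad\|M\hat\pi_0-I\|_{\max}\le2\mu, \tag{7}$$
where $\|\cdot\|_{\max}$ is the largest absolute entry. The second stage solves, for each $k$,
$$\hat b_k\in\arg\min\{\|b\|_1:\ \|M(\hat\pi_1b-e_k)\|_\infty\le\mu\}. \tag{8}$$
Program (7) adapts the approximate inverses of Cai et al. (2011) and Javanmard and Montanari (2014). Program (8) is a Dantzig selector (Candès and Tao, 2007).

## 5. Theoretical Properties

The constants $\kappa_0$, $\sigma_0$ and $c_0$ below are absolute.

### 5.1 The Computing Time Is Unrestricted

For most of the equations, the sample size of ordinary sparse regression is enough.

**Theorem 5.1 (Most Equations).**

(a) *Suppose that $n\ge C\sigma^2d\log p$, and let $\alpha\in(0,1)$. Run one round on the two halves of the data, with $A_0=0$ and $m=p$. For every system in $\mathcal M$, with probability at least $1-1/p$, all but at most $\alpha p$ equations satisfy $\|\hat\gamma_k-\gamma_k\|_2\le C\sigma\sqrt{d\log p/(\alpha n)}$.*

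(b) *Suppose that $\kappa\ge4$, $p\ge6d$ and $n\le\sigma^2d/2$. For every estimator there is a stable system in $\mathcal M$ under which, with probability $1-o(1)$, more than $p/4$ equations satisfy $\|\hat\gamma_k-\gamma_k\|_2>1/4$.*

Each further round halves the number of exceptional equations, provided that the others are accurate enough to serve as instruments.

**Theorem 5.2 (Every Equation).** *Suppose that $n\ge C\sigma^2\{(d\log p)^{3/2}+d\log^2p\}$. For every system in $\mathcal M$, with probability at least $1-1/p$, the alternating method satisfies*
$$\max_k\|\hat\gamma_k-\gamma_k\|_2\le C\sigma\sqrt{\frac{d\log p}{n}}. \tag{9}$$

For $p\ge d^2$, the right side of (9) is the minimax rate of a single sparse regression without endogeneity (Raskutti et al., 2011). The next theorem shows that the exponent $3/2$ cannot be lowered.

**Theorem 5.3 (Statistical Barrier).** *Suppose that $\kappa\ge\kappa_0$, $\sigma\ge\sigma_0$, $p\ge d^4$ and $n\le\sigma^2d^{3/2}$. For every estimator there is a stable system in $\mathcal M$ under which*
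$$P(\|\hat\gamma_1-\gamma_1\|_2\ge1/2)\ge1/2-o(1).$$

The proof shows that one cannot even test $\gamma_1=0$ against one specified unit vector. It uses integral feedback, a mechanism known from biological adaptation (Yi et al., 2000). A hidden group of about $d^{3/2}$ variables controls the sum of the putative regulators. That sum then responds only to the instruments of the hidden group, whose members cannot be located.

### 5.2 The Computing Time Is Polynomial

**Theorem 5.4 (Convex Method).** *Suppose that $n\ge C\sigma^2d^2\log p$. For every system in $\mathcal M$, the estimator defined by (7) and (8) satisfies (9) with probability at least $1-1/p$.*

For the lower bound we use a special case of the partite planted clique conjecture (Brennan and Bresler, 2020). As is customary, algorithms may use real arithmetic and draw normal variables.

**Assumption D.** Divide $\nu^3$ vertices into $\nu$ known parts of equal size. Under the null hypothesis, all edges appear independently with probability $1/2$. Under the alternative, one vertex is also chosen uniformly from each part, and the chosen vertices are joined into a clique. No randomized polynomial-time test has both error probabilities tending to zero along an infinite sequence of values of $\nu$.

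**Theorem 5.5 (Computational Barrier).** *Let $\kappa\ge\kappa_0$ and $\delta\in(0,1)$.*

(a) *Under Assumption D, there is a sequence $(n,p,d,\sigma)$ with $d\to\infty$, $p\le d^9$ and $n=\sigma^2d^{2-\delta}$ that has the following property. No randomized polynomial-time estimator achieves $\max_k\|\hat\gamma_k-\gamma_k\|_2<c_0$ with probability tending to one, uniformly over the stable systems in $\mathcal M$.*

(b) *Suppose that $d$ is large, $\sigma\ge\sigma_0$, $p\ge d^9$ and $n\le\sigma^2d^{2-\delta}$. There are a stable null system in $\mathcal M$ and a prior on stable systems in $\mathcal M$, each at distance at least $2c_0$ from the null in some column of $\Gamma$, such that*
$$|E_{\rm prior}f-E_{\rm null}f|\le o(1)\sqrt{\mathrm{Var}_{\rm null}f}$$
*uniformly over polynomials $f(\mathbf X,\mathbf Y)$ of degree at most $cd^{\delta/2}$.*

The sequence in (a) has $n=p$ and polynomially growing $\sigma$, so its instruments are weak. Part (b) allows constant $\sigma$ and $p\gg n$. It needs no conjecture, but it covers only low-degree tests in the sense of Kunisky et al. (2019). When $\delta<1/2$, Theorem 5.2 gives a consistent estimator along the sequence in (a), so the obstacle there is purely computational.

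## 6. Discussion

A dense reduced form does not prevent the construction of a large system. Under Assumptions A to C, the sample size need only grow polylogarithmically in $p$. Its dependence on the degree is governed by the search for instruments. The method that reaches $d^{3/2}$ conducts this search through the other structural equations, which a limited-information analysis discards.

Correlated errors matter for Theorems 5.3 and 5.5. If $\Sigma$ is diagonal, as in Chen et al. (2018), then $E[x_k\mid y]$ is proportional to $y^Tb_k$, and each equation reduces to an ordinary sparse regression. This is related to the graphical model approach of Logsdon and Mezey (2010).

Our upper bounds use only the sparsity of $B$, joint normality, (2), (3) and the covariance bounds. They therefore extend to instruments with a known, well-conditioned covariance matrix $\mathbf C$, on replacing $\mathbf X$ by $\mathbf X\mathbf C^{-1}$.

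We have not determined the logarithmic factors, and we do not treat unknown $\mathbf C$ or unbounded out-degrees. A planted clique reduction at constant $\sigma$ is also missing. Finally, both barriers are worst-case statements built on exact cancellations, and typical networks may be easier.

## Appendix A: Proofs of Theorems 5.1(a) and 5.2

The arguments are symmetric in $x$ and $y$, so they apply to the transposed system as well.

Let $(a_i,a_i')$, $i\le n$, be independent copies of a centered, jointly normal pair of vectors $(a,a')$ with $\mathrm{Cov}(a')\preceq I$. Write both as linear images of one standard normal vector. The Hanson–Wright inequality (Rudelson and Vershynin, 2013) then gives, with probability at least $1-2e^{-T}$,
$$\Big|\frac1n\sum_ia_i^Ta_i'-Ea^Ta'\Big|\le C\sqrt{\frac{T\,\mathrm{tr}\,\mathrm{Cov}(a)}n}+C\|\mathrm{Cov}(a)\|_{op}^{1/2}\frac Tn. \tag{10}$$
In particular, for fixed $w,v$ in the unit ball and $T\le Cn$, with the same probability,
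$$|w^T(\hat\pi-\pi)v|\le C\sigma\sqrt{T/n}. \tag{11}$$

**Lemma 1.** *Let $R\ge1$ and $R^2\log p\le n$. With probability at least $1-p^{-10}$, we have $|w^T(\hat\pi-\pi)v|\le CR\lambda(n)$ for all $w,v$ with $L_2$ norms at most $1$ and $L_1$ norms at most $R$.*

*Proof.* Put $s=\lceil R^2\rceil$. Sort the coordinates of such a vector by magnitude and cut them into blocks of length $s$. The $L_2$ norms of the blocks sum to at most $1+R/\sqrt s\le2$. Hence it suffices to treat $s$-sparse unit vectors. At the cost of a factor $2$, we may restrict these to $1/4$-nets on each support, which have at most $(9p)^s$ points in total. Now apply (11) with $T=Cs\log p$ and a union bound. ∎

The next lemma controls many equations at once. It places no upper limit on $T$ and no separate bound on $\|W\|_{op}$.

**Lemma 2.** *Let $W$ and $V$ be fixed $p\times m$ matrices with $\|W\|_F^2\le m$ and $\|V\|_{op}\le1$. With probability at least $1-4e^{-T}$, either $\|\mathbf XW\|_F>2s_x\sqrt{nm}$ or*
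$$|\mathrm{tr}\{W^T(\hat\pi-\pi)V\}|\le C\sigma\sqrt{mT/n}.$$

*Proof.* Put $a=W^Tx/s_x$ and $a'=V^Ty/s_y$, so that $\mathrm{tr}\,\mathrm{Cov}(a)\le m$ and $\mathrm{Cov}(a')\preceq I$. Let $P$ project onto the eigenvectors of $\mathrm{Cov}(a)$ with eigenvalues above $mn/T$. Its rank is at most $T/n$. Split
$$a^Ta'=\{(I-P)a\}^Ta'+a^TPa'.$$
By (10), the sample mean of the first term is within $C\sqrt{mT/n}$ of its expectation.

For the second term, $E\|Pa'\|_2^2\le T/n$, and (10) gives $n^{-1}\sum_i\|Pa_i'\|_2^2\le CT/n$. Suppose that $n^{-1}\sum_i\|a_i\|_2^2\le4m$. By the Cauchy–Schwarz inequality, both the sample mean and the expectation of $a^TPa'$ are then at most $C\sqrt{mT/n}$ in absolute value. Multiplying by $s_xs_y\le C\sigma$ completes the proof. ∎

Call a row of a matrix $A$ *accurate* if it is within $R/\sqrt{2d}$ of the corresponding row of $B$ in $L_1$ norm.

**Lemma 3.** *Let $\min(n_0,n_1)\ge C\sigma^2d\log p$, and let the fresh sample be independent of $A_0$ and the base sample. Suppose that the base sample satisfies the conclusion of Lemma 1 and that at most $m$ rows of $A_0$ are inaccurate. With conditional probability at least $1-p^{-8}$, all but at most $\alpha m$ columns of the output are within $4t$ of those of $B$ in $L_2$ norm.*

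*Proof.* The condition on $n_0$ gives $R\ge\sqrt{2d}$. Each row of $B$ is within $L_1$ distance $1$ of $\mathcal N$. Hence some $A^*\in\mathcal L$, chosen without reference to the fresh sample, has only accurate rows. Write $w_v=\hat w(A^*,v)$.

*Step 1: the instruments $w_v$ are strong.* For $v\in\mathcal V$ we have $\|v\|_1\le\sqrt{2d}$, so $\|(B-A^*)^Tv\|_1\le R$. Thus $B^Tv$ is feasible in (5). The difference $h=w_v-B^Tv$ satisfies $\|h\|_1\le2R$, $\|h\|_2\le2\kappa^2$ and $h^T\hat\pi_0v\ge0$. By (4) and Lemma 1, for small $c_1$,
$$w_v^T\pi v=1+h^T\pi v\ge1-CR\lambda(n_0)\ge3/4. \tag{12}$$

*Step 2: a vector that passes under $A^*$ is close to the truth.* Apply (10) and (11) with $T=Cd\log p$. With probability at least $1-p^{-10}$, for all $v\in\mathcal V$, all $k$ and all $2d$-sparse unit vectors $v'$,
$$\|\mathbf Xw_v\|_2\le2\kappa^2s_x\sqrt{n_1},\qquad|w_v^T(\hat\pi_1-\pi)b_k|\le t,\qquad|w_v^T(\hat\pi_1-\pi)v'|\le1/8.$$
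For the last bound, the supremum over $v'$ is at most twice the maximum over $\mathcal V$.

Let a $d$-sparse $b\ne b_k$ pass equation $k$ under $A^*$. Put $v'=(b-b_k)/\|b-b_k\|_2$, and choose $v\in\mathcal V$ within $(8\kappa^4)^{-1}$ of $v'$. By (12), $w_v^T\hat\pi_1v'\ge3/4-1/8-1/8=1/2$. Therefore
$$t\ge w_v^T(\hat\pi_1b-e_k)=\|b-b_k\|_2\,w_v^T\hat\pi_1v'+w_v^T(\hat\pi_1-\pi)b_k\ge\tfrac12\|b-b_k\|_2-t,$$
and so $\|b-b_k\|_2\le4t$.

*Step 3: the true matrix is an admissible output.* Put $m'=\lfloor\alpha m\rfloor+1$. Suppose that $m'$ columns of $B$ fail under some $A\in\mathcal L$. Let $\kappa^2V$ consist of those columns. Let $\kappa^2W$ consist of instruments that witness the failures in (6), with suitable signs. Then $\|V\|_{op}\le1$, $\|W\|_F^2\le m'$, and
$$\|\mathbf XW\|_F\le2s_x\sqrt{n_1m'},\qquad\mathrm{tr}\{W^T(\hat\pi_1-\pi)V\}>m't/\kappa^4.$$
The set of possible pairs $(W,V)$ does not depend on the fresh sample. Since $m\le m'/\alpha$, its size is at most
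$$(1+p|\mathcal N|)^m(2p|\mathcal V|)^{m'}\le\exp(Cm'd\log p/\alpha).$$
Apply Lemma 2 to all these pairs, with $T$ a large multiple of $m'd\log p/\alpha$. With probability at least $1-p^{-10}$, the trace is at most $Cm'\sqrt{d/\alpha}\,\lambda(n_1)$. For large $C_1$ this is a contradiction.

An admissible output therefore exists. At most $\alpha m$ of its columns fail under $A^*$, and Step 2 applies to the others. ∎

Lemma 1 applies to the base sample, because $R^2\log p=c_1^2n_0/\sigma^2\le n_0$. Theorem 5.1(a) follows from Lemma 3 with $m=p$, together with (3).

For Theorem 5.2, the event of Lemma 1 does not involve $A_0$ and is invariant under transposition. It therefore serves all rounds. In rounds $1,\dots,L$ we have $t\le C\sqrt{dL}\,\lambda(n)$. A $d$-sparse column with $L_2$ error $4t$ has $L_1$ error at most $4t\sqrt{2d}$. It becomes an accurate row of the next input provided that $8dt\le R$, which holds when
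$$d^{3/2}\sqrt L\,\lambda(n)^2\le c.$$
This inequality and the requirement $n_1\ge C\sigma^2d\log p$ both follow from the assumed bound on $n$.

By induction, at most $\lfloor2^{-j}p\rfloor$ rows are inaccurate after round $j$. Since $L$ is even and $2^L>p$, the last round starts in the original orientation with no inaccurate row. In that round $t\le C\sqrt d\,\lambda(n)$, so Lemma 3 and (3) give (9). The total failure probability is at most $(L+2)p^{-8}\le1/p$. ∎

## Appendix B: Proof of Theorem 5.1(b)

Put $r=d-1$. Form $\lfloor p/(2r)\rfloor$ disjoint blocks, each with $r$ sources and $r$ targets. There are at least $p/3$ targets. Take $\Psi=I$ and independent errors, with variance $\sigma^2$ for targets and $1$ otherwise. Within each block, draw the effects of the sources on the targets independently from $N(0,1/r)$.

For a target $k$ with source matrix $\mathbf Y_S$, the posterior law of its effects is normal with precision $rI+\mathbf Y_S^T\mathbf Y_S/\sigma^2$. With probability $1-o(1)$ we have $\|\mathbf Y_S\|_F^2\le3nr\le3\sigma^2r^2$. On this event, at least $r/2$ eigenvalues of the precision are at most $7r$. Every ball of radius $1/4$ then has posterior probability at most $P(\chi^2_{\lceil r/2\rceil}\le7r/16)=o(1)$.

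Now replace by zero each block of effects whose operator norm exceeds $3$. The resulting systems are acyclic and belong to $\mathcal M$. A given block is replaced with probability $o(1)$, and the other blocks are independent of it. Hence each target is still estimated within $1/4$ with probability $o(1)$. Markov's inequality shows that, with probability $1-o(1)$ under the prior, more than $p/4$ targets are missed. The same then holds for some system in the support of the prior. ∎

## Appendix C: Proof of Theorem 5.3

We first describe a family of normal laws that is also used in Appendix E. Fix a matrix $\pi_0$ and $\tau\ge1$. For $\|\Delta\|_{op}^2\le\tau/4$, let $P_\Delta$ be the law of $n$ observations from
$$y=(\pi_0+\Delta)^Tx+\xi,\qquad\xi\sim N(0,\tau I-\Delta^T\Delta),$$
with $\xi$ independent of $x\sim N(0,I)$. Let $L_\Delta=dP_\Delta/dP_0$.

If $\pi_0+\Delta=\Psi(I-\Gamma)^{-1}$, then $P_\Delta$ is a system (1) with $\|\Sigma\|_{op}\le\tau\|I-\Gamma\|_{op}^2$. Both of our constructions satisfy Assumptions A and C with an absolute constant $\kappa_0$, and have $\|\Delta\|_{op}$ bounded by an absolute constant. We take $\tau=\sigma^2/\kappa_0^2$, which is admissible when $\sigma\ge\sigma_0$. The following calculation is standard (see Cai and Zhou, 2012).

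**Lemma 4.** *Let $\Delta_i$ vanish outside $\mathcal S_i\times\mathcal S_i$, and let $\Delta_i^{\mathcal S}$ be its principal submatrix on $\mathcal S=\mathcal S_1\cap\mathcal S_2$. Put $D=\Delta_1^{\mathcal S}(\Delta_2^{\mathcal S})^T/\tau$. Then*
$$E_0[L_{\Delta_1}L_{\Delta_2}]=\det(I-D)^{-n}\le\exp\{n\,\mathrm{tr}D+n\|D\|_F^2\}.$$

*Proof.* Under $P_{\Delta_i}$, the vector $(x,(y-\pi_0^Tx)/\sqrt\tau)$ has covariance $I+A_i$. Here $A_i$ has zero diagonal blocks and off-diagonal blocks $\Delta_i/\sqrt\tau$ and $\Delta_i^T/\sqrt\tau$. A Gaussian integral gives
$$E_0[L_{\Delta_1}L_{\Delta_2}]=\det(I-A_1A_2)^{-n/2}=\det(I-\Delta_1\Delta_2^T/\tau)^{-n}.$$
The identity $\det(I-UV)=\det(I-VU)$, applied to the coordinate projections, restricts both matrices to $\mathcal S$. Since $\|D\|_{op}\le1/4$, the series for $-\log\det(I-D)$ gives the inequality. ∎

**The system.** Put $r=\lfloor\sqrt{d/3}\rfloor$ and $\mathcal C=[r]^2$, where $[r]=\{1,\dots,r\}$. Besides variable $1$, take a group $G$ indexed by $\mathcal C$ and two groups $F,H$ indexed by $\mathcal C\times[r]$. For each $i\in\mathcal C$ and $a\in[r]$, let $\phi(i,(a,\cdot))$ be an independent uniform permutation of $[r]$. Define $r^3\times r^2$ matrices by
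$$J_{(i,z),j}=r^{-1/2}\,1\{i=j\},\qquad Q_{(i,z),j}=r^{-3/2}\,1\{z=\phi(i,j)\}.$$
Let $u\in\mathbb R^{r^2}$ and $w\in\mathbb R^{r^3}$ be the unit vectors with equal positive entries. Both matrices have operator norm one, and counting entries gives
$$Ju=Qu=w,\qquad J^Tw=Q^Tw=u,\qquad Q^TJ=uu^T. \tag{13}$$

For $\theta\in\{0,1\}$, let $B=I-\Lambda$, where the nonzero blocks of $\Lambda$ are
$$\Lambda_{HH}=\Lambda_{HF}=JQ^T,\qquad\Lambda_{FG}=J,\qquad\Lambda_{GH}=-Q^T/8,\qquad\Lambda_{G1}=\theta u.$$
Each row and column of $B$ has at most $3r^2\le d$ nonzero entries. Set $\psi_k=1/B_{kk}$ and $\Gamma=I-B\Psi$. Then $\gamma_1=\theta u_G$, where a subscript indicates the group on which a vector is placed.

By (13), the span of $w_H,w_F,u_G,e_1$ and its orthogonal complement are invariant under $\Lambda$. On this span, $\Lambda$ is a $4\times4$ matrix that does not depend on $r$ or $\phi$. Its characteristic polynomial is $z(z^3-z^2+1/8)$, with roots $0$, $1/2$ and $(1\pm\sqrt5)/4$.

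Put $\tilde Q=Q-wu^T$. The part $\tilde\Lambda$ of $\Lambda$ on the complement has blocks
$$\tilde\Lambda_{HH}=\tilde\Lambda_{HF}=J\tilde Q^T,\qquad\tilde\Lambda_{FG}=J-wu^T,\qquad\tilde\Lambda_{GH}=-\tilde Q^T/8.$$
We have $\tilde Q^TJ=0$, $\tilde Q^Tw=0$ and $\tilde Qu=0$. Hence the only nonzero block of $\tilde\Lambda^2$ is $-J\tilde Q^T/8$, in position $FH$, and $\tilde\Lambda^3=0$. It follows that
$$\pi=B^{-1}=I+\tilde\Lambda+\tilde\Lambda^2+\Pi, \tag{14}$$
where $\Pi$ acts on the four-dimensional span, has bounded norm, and does not depend on $\phi$.

Thus Assumptions A and C hold with an absolute constant. Also, $\|\Lambda^j\|_{op}\le1/2$ for some absolute $j$, and $\|\Gamma-\Lambda\|_{op}=O(r^{-2})$. The system is therefore stable for large $r$.

By (13), $Bw_H=u_G/8$. Together with $Be_1=e_1-\theta u_G$, this yields
$$\pi e_1=e_1+8\theta w_H.$$
The other columns of $\pi$ do not involve $\theta$, because variable $1$ regulates nothing. Hence the principal submatrix $\pi_{OO}$ on $O=\{1\}\cup F\cup G$ depends on neither $\theta$ nor $\phi$.

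**The prior.** Reserve $N=r^4$ variables for each index in $H$, and independently choose one of them uniformly to play that role. All variables outside $O$ that are not chosen are isolated, with $\psi_k=1$. This is possible since $p\ge d^4$. Take $\pi_0=\pi_{OO}\oplus I$, and let the data follow $P_\Delta$ with $\Delta=\pi-\pi_0$. The reference law $P_0$ is the same for both values of $\theta$.

We condition $\phi$ on the event $\mathcal G=\{\|\tilde Q\|_{op}^2\le6/r\}$. The matrix $\tilde Q^T\tilde Q$ is a sum over $i\in\mathcal C$ of independent positive semidefinite matrices with entries $r^{-3}[1\{\phi(i,j)=\phi(i,j')\}-1/r]$. Each has norm at most $r^{-2}$, and the expected sum has norm $1/r$.

Consider independent positive semidefinite matrices of order $s$ and norm at most $\beta$, whose expected sum has norm $\beta'$. The matrix Chernoff bound (Tropp, 2012) states that the norm of their sum exceeds $6\beta'$ with probability at most $s(e/6)^{6\beta'/\beta}$. Thus $P(\mathcal G)\ge1-r^22^{-6r}$.

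**The second moment.** Fix $\theta$ and draw twice from the prior. Let $\mathcal T\subseteq H$ be the set of roles given to the same variable in both draws. Then $\mathcal S=O\cup\mathcal T$ and $|\mathcal T|\sim\mathrm{Bin}(r^3,1/N)$. Every nonzero entry of $\Delta^{\mathcal S}$ lies in a row or column indexed by $\mathcal T$.

Using (14), write $\Delta=\bar\Delta+\tilde\Delta$, where $\bar\Delta$ comes from $\Pi$ and $\tilde\Delta$ collects the blocks containing $\tilde Q$. Each row or column indexed by $H$ has squared norm at most $Cr^{-3}$ in $\bar\Delta$, and at most $Cr^{-2}$ in $\tilde\Delta$. On $\mathcal G$ we also have $\|\tilde\Delta\|_{op}^2\le C/r$. Therefore
$$\|\Delta_1^{\mathcal S}(\Delta_2^{\mathcal S})^T\|_F^2\le C\|\bar\Delta^{\mathcal S}\|_F^2+C\|\tilde\Delta_1\|_{op}^2\|\tilde\Delta_2^{\mathcal S}\|_F^2\le Cr^{-3}|\mathcal T|. \tag{15}$$

For the trace, put $\omega=e_1+u_G+w_F+w_H$. Entrywise, $|\Delta|\le C\omega\omega^T+\Delta^+$. Here $\Delta^+$ has the block $JQ^T$ in positions $HH$, $HF$ and $FH$, and the block $Q^T$ in position $GH$. Sum the products of these bounds over the rows and columns indexed by $\mathcal T$. By (13), the terms involving $\omega\omega^T$ contribute at most $Cr^{-3}|\mathcal T|$.

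For the remaining terms, let $I_{ij}=1\{\phi_1(i,j)=\phi_2(i,j)\}$. The rows $(j,z)$ of $\Delta_1^+$ and $\Delta_2^+$ have inner product $2r^{-4}\sum_iI_{ij}$. Their columns $(i,z)$ have inner product $3r^{-3}\sum_jI_{ij}1\{\phi_1(i,j)=z\}$. Hence
$$\mathrm{tr}\{\Delta_1^{\mathcal S}(\Delta_2^{\mathcal S})^T\}\le Cr^{-3}\Big(|\mathcal T|+\sum_{i,j}a_{ij}I_{ij}\Big), \tag{16}$$
where
$$a_{ij}=1\{(i,\phi_1(i,j))\in\mathcal T\}+r^{-1}|\mathcal T\cap(\{j\}\times[r])|.$$
These weights satisfy $0\le a_{ij}\le2$ and $\sum_{i,j}a_{ij}=2r|\mathcal T|$.

Since $n/\tau\le Cr^3$, Lemma 4, (15) and (16) give
$$E_0[L_{\Delta_1}L_{\Delta_2}]\le\exp\Big(C|\mathcal T|+C\sum_{i,j}a_{ij}I_{ij}\Big).$$
When averaging the right side, we may drop the conditioning on $\mathcal G$ at the cost of a factor $P(\mathcal G)^{-2}$. A uniform permutation of $[r]$ agrees with a given one at $s$ specified places with probability $(r-s)!/r!\le(e/r)^s$. Expanding the product $\prod_{i,j}\{1+(e^{Ca_{ij}}-1)I_{ij}\}$ therefore gives
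$$E_{\phi_2}\exp\Big(C\sum_{i,j}a_{ij}I_{ij}\Big)\le\prod_{i,j}\Big\{1+\frac er(e^{Ca_{ij}}-1)\Big\}\le e^{C'|\mathcal T|}.$$
Thus the likelihood ratio of the mixture has second moment at most
$$P(\mathcal G)^{-2}(1+C/N)^{r^3}=1+o(1).$$

For both values of $\theta$, the mixture is consequently within total variation distance $o(1)$ of $P_0$. The two values of $\gamma_1$ are at distance one. Hence the two probabilities of an error below $1/2$ sum to at most $1+o(1)$, which proves the theorem. ∎

## Appendix D: Proof of Theorem 5.4

By (11), with probability at least $1-p^{-10}$ we have $\|B\hat\pi_0-I\|_{\max}\le\mu$. Then $B$ satisfies every constraint in (7) with a factor $2$ to spare, so the ellipsoid method finds a feasible $M$ in polynomial time.

The rows of $M$ have bounded $L_2$ norms and are independent of $\hat\pi_1$. By (11) again, $\|M(\hat\pi_1-\pi)B\|_{\max}\le\mu$ with probability at least $1-p^{-10}$. Each $b_k$ is then feasible in (8). We also impose the conclusion of Lemma 1, with $R=2d$, on both halves of the data.

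Let $v=\hat b_k-b_k$. From $\|\hat b_k\|_1\le\|b_k\|_1$ we obtain $\|v\|_1\le2\sqrt d\|v\|_2$. By (7),
$$\|M^Tv\|_2\le2\kappa^2\|v\|_2,\qquad\|M^Tv\|_1\le4\kappa^2d\|v\|_2.$$
Lemma 1 now gives $|v^TM(\hat\pi_1-\hat\pi_0)v|\le Cd\lambda(n)\|v\|_2^2$. Under the assumed bound on $n$, it follows that
$$v^TM\hat\pi_1v\ge\|v\|_2^2-2\mu\|v\|_1^2-Cd\lambda(n)\|v\|_2^2\ge\tfrac12\|v\|_2^2.$$
Feasibility of $\hat b_k$ and $b_k$ gives $v^TM\hat\pi_1v\le2\mu\|v\|_1\le4\mu\sqrt d\|v\|_2$. Hence $\|v\|_2\le8\mu\sqrt d$, and (3) yields (9). ∎

## Appendix E: Proof of Theorem 5.5

**Cancelling the direct effects.** Let $r$ be a power of two, and let $W$ be an $r\times r$ orthogonal matrix with entries $\pm r^{-1/2}$. Put
$$U=\begin{pmatrix}0&W\\W^T&0\end{pmatrix},\qquad U_1=U\otimes I\otimes I,\quad U_2=I\otimes U\otimes I,\quad U_3=I\otimes I\otimes U.$$
The $U_i$ are commuting symmetric involutions of dimension $\nu=8r^3$. Their sum $S$ has zero diagonal and eigenvalues in $\{\pm1,\pm3\}$. Each row of $S$ has $3r$ nonzero entries, all equal to $\pm r^{-1/2}$.

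Let $S_2=U_1U_2+U_1U_3+U_2U_3$ and $S_3=U_1U_2U_3$. Since $SS_2=2S+3S_3$ and $SS_3=S_2$,
$$(I-S/\sqrt3)^{-1}=I-\tfrac12S_2-\tfrac{\sqrt3}2S_3. \tag{17}$$
The term in $S$ has cancelled. The matrices $S_2$ and $S_3$ have zero diagonal and entries of size at most $1/r$.

**Making the system stable.** We need a complex polynomial $g(z)=\sum_{i=1}^\ell g_iz^i$ with $g(1)=1/\sqrt3$ that omits $\pm1$ and $\pm1/3$ on the closed unit disk. Remove from $\mathbb C$ the four downward vertical rays starting at these points. The remainder is simply connected. Let $\Phi$ be a Riemann map of the disk onto it, with $\Phi(0)=0$ and $\Phi(z_0)=1/\sqrt3$ for some $|z_0|<1$. Take a Taylor polynomial of $\Phi(z_0z)$ of high degree, and adjust its linear coefficient so that $g(1)=1/\sqrt3$. Uniform convergence on the closed disk shows that this polynomial has the required property. Fix it, so that $\ell$ is an absolute constant.

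Let $\mathbf g=(g_1,\dots,g_\ell)^T$ and $\Gamma_*=\sum_{i<\ell}e_ie_{i+1}^T$. Define
$$\Gamma=\Gamma_*\otimes I+\mathbf ge_1^T\otimes S,\qquad\Psi=I. \tag{18}$$
On the eigenspace of $S$ with eigenvalue $s$, this matrix is a direct sum of copies of $\Gamma_*+s\mathbf ge_1^T$. Moreover,
$$\det\{I-z(\Gamma_*+s\mathbf ge_1^T)\}=1-sg(z)\ne0\qquad(|z|\le1).$$
Hence $\Gamma$ is stable, and the singular values of $I-\Gamma$ lie between absolute positive constants. With $\pi_*=(I-\Gamma_*)^{-1}$, the Sherman–Morrison formula and (17) give
$$(I-\Gamma)^{-1}=\pi_*\otimes I-(\pi_*\mathbf ge_1^T\pi_*)\otimes\big(\tfrac{\sqrt3}2S_2+\tfrac32S_3\big). \tag{19}$$

Replace each complex entry $a+\mathrm ib$ by the real block $\left(\begin{smallmatrix}a&-b\\b&a\end{smallmatrix}\right)$. This preserves inverses, singular values and the spectral radius. We obtain a real system of $\nu$ *units* with $2\ell$ variables each. Its matrix $\Gamma$ has zero diagonal, and $I-\Gamma$ has at most $8\ell r$ nonzero entries in each row and column.

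**The null system and the prior.** Let $r$ be the largest power of two with $8\ell r\le d$. Take $\nu$ parts of $\nu^2$ units each. This uses $2\ell\nu^3\le d^9$ variables, and any further variables are isolated. In the null system, each unit carries only its internal effects $\Gamma_*$. Call its reduced form $\pi_0$.

Under the prior, one unit is chosen uniformly from each part, and the chosen units are joined as in (18). Some column of $\Gamma$ then moves by $\sqrt3\|\mathbf g\|_2\ge\ell^{-1/2}$, and we set $2c_0=\ell^{-1/2}$. By (19), $\Delta=\pi-\pi_0$ is supported on pairs of distinct chosen units. Its block $\Delta_{ij}$ between the chosen units of parts $i$ and $j$ depends only on $(i,j)$, and
$$\|\Delta_{ij}\|_F\le C/d. \tag{20}$$

**Proof of (a).** Take $d=8\ell r$, $n=p=2\ell\nu^3$ and $\sigma^2=n/d^{2-\delta}$. Put $\tau=\sigma^2/\kappa_0^2$ and $\zeta=9n/\tau=9\kappa_0^2d^{2-\delta}$. Identify the units with the vertices of a graph from Assumption D. We first convert its edges into normal variables, following Ma and Wu (2015) and Brennan et al. (2018).

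For two vertices in parts $i<j$, regard $\beta=\sqrt\zeta(\Delta_{ij},\Delta_{ji})$ as a vector. By (20), $\|\beta\|_2^2\le Cd^{-\delta}$. Let $\varphi_\beta$ be the density of $N(\beta,I)$. If the edge is present, draw a vector from $\varphi_\beta$. Otherwise draw one from the density proportional to $(2\varphi_0-\varphi_\beta)_+$. Rejection sampling from $\varphi_0$ does this with acceptance probability at least $1/2$, and we stop it after $p$ trials.

For an edge that is present with probability $1/2$, the total variation distance of the result from $N(0,I)$ is at most
$$2^{-p}+\int(\varphi_\beta-2\varphi_0)_+\le2^{-p}+P\{\|\beta\|_2N(0,1)+\|\beta\|_2^2/2>\log2\}\le e^{-cd^\delta}$$
for large $d$.

Place each vector in the two corresponding blocks of a $p\times p$ matrix $Z$, and fill the other entries with independent standard normals. Up to total variation distance $p^2e^{-cd^\delta}=o(1)$, we have $Z=\sqrt\zeta\Delta+Z_0$, where $Z_0$ has independent standard normal entries. Here $\Delta=0$ under the null, and $\Delta$ follows the prior under the alternative.

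Draw independent standard normal $n\times p$ matrices $\mathbf X$ and $Z_1$. With probability $1-o(1)$ we have $\|\mathbf X\|_{op}^2\le9n=\tau\zeta$. On this event, set
$$\mathbf Y=\mathbf X\pi_0+\zeta^{-1/2}\mathbf XZ+(\tau I-\mathbf X\mathbf X^T/\zeta)^{1/2}Z_1.$$
Given $\mathbf X$ and $\Delta$, the entries of $\mathbf Y-\mathbf X(\pi_0+\Delta)$ are independent $N(0,\tau)$. Up to total variation distance $o(1)$, we have therefore generated a sample from a stable system in $\mathcal M$.

Apply the estimator to this sample. Declare a clique if some column of $\hat\Gamma$ is at least $c_0$ from its null value. An estimator with the stated accuracy would make both error probabilities tend to zero, contrary to Assumption D.

**Proof of (b).** Use the laws $P_\Delta$ of Appendix C, so that $P_0$ is the null system. Let $\bar L$ be the prior average of $L_\Delta$. Let $\bar L^{\le s}$ be its projection, in $L^2(P_0)$, onto the polynomials of degree at most $s$. By the Cauchy–Schwarz inequality, it suffices to show that $\|\bar L^{\le s}\|^2-1=o(1)$.

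For two draws from the prior, let $\mathcal T$ be the set of parts in which the same unit is chosen. Then $\Delta_1^{\mathcal S}=\Delta_2^{\mathcal S}$, so the matrix $D$ of Lemma 4 is positive semidefinite. By (20), $n\,\mathrm{tr}D\le C|\mathcal T|^2d^{-\delta}$.

The Ornstein–Uhlenbeck operator with parameter $\rho$ multiplies Hermite components of degree $i$ by $\rho^i$, and it sends $L_\Delta$ to $L_{\rho^2\Delta}$. The components of odd degree therefore vanish. Those of degree $2j$ in $L_{\Delta_1}$ and $L_{\Delta_2}$ have inner product equal to the coefficient of $z^j$ in $\det(I-zD)^{-n}$. This is at most the corresponding coefficient of $(1-z\,\mathrm{tr}D)^{-n}$, and hence at most $(n\,\mathrm{tr}D)^j$.

Since $|\mathcal T|\sim\mathrm{Bin}(\nu,\nu^{-2})$, Dobiński's formula for the Bell numbers gives, for $j\ge1$,
$$E|\mathcal T|^{2j}\le\nu^{-1}\sum_{i\ge1}\frac{i^{2j}}{i!}\le\frac{e(2j)^{2j}}\nu.$$
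Thus, for $s\le cd^{\delta/2}$ with $c$ small,
$$\|\bar L^{\le s}\|^2-1\le\frac e\nu\sum_{1\le j\le s/2}(Cs^2d^{-\delta})^j\le\frac e\nu=o(1).$$
This completes the proof. ∎
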